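# High Dimensional Contextual Bandits with Missing Covariates: An Unknown Context Distribution Costs Only a Few More Missing Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are missing, the best arm depends on the joint distribution of the context, which in high dimension has far more parameters than there are rounds. We show that ignorance of this distribution costs no more than a small amount of extra missingness. Let the context be a positive Markov random field of degree at most $k-1$, with no assumption of correlation decay. After $n$ incomplete samples, a learner can act as well, in every bounded decision problem, as an oracle that knows the distribution but loses a further fraction $O((n\zeta_{\min}^{3k})^{-1/2})$ of the covariates. Here $\zeta_{\min}$ is the minimum sampling probability. This fraction is sharp in $n$ and $\zeta_{\min}$, and the dimension enters only through a logarithmic burn-in. For $s_0$-sparse linear bandits we obtain regret $O(\sqrt{Ks_0T\log(dT)})$ against the Bayes oracle, for all sampling levels outside a set of arbitrarily small measure. There are no exceptional levels when the missing entries are below the percolation threshold for the given degree. In general exceptional levels do occur, and at such a level regret is linear up to a horizon polynomial in $d$.

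## 1. Introduction

Sparse linear contextual bandits model sequential choices in which each option has many covariates and few of them matter, as in treatment selection from genetic data. At round $t$ there are $K$ arms with covariates $X_{t,i}\in\mathbb R^d$. The learner pulls an arm $a_t$ and receives $\hat r_t=X_{t,a_t}\beta^*+\varepsilon_t$, where $\beta^*$ has at most $s_0$ nonzero entries. With complete contexts, regret of order $\sqrt{s_0T\log(dT)}$ is attainable for fixed $K$, so learning is possible when $T\ll d$.

Jang, Nepper, Chevrette, Handelsman and Hero [1] asked whether this remains true when covariates are missing completely at random (MCAR). They stated a bound of order $\zeta_{\min}^{-2}\sqrt{s_0T\log(dT)}$ against an oracle that sees the complete context. No sublinear bound holds against that oracle in general (Section 2). The attainable benchmark is the *Bayes oracle* [2], which knows $\beta^*$ and the context distribution but sees only what the learner sees.

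The difficulty is that a sparse $\beta^*$ does not give a sparse Bayes oracle. To impute one relevant covariate, the oracle may combine all the observed covariates using all the parameters of the context distribution. The learner knows each parameter only to accuracy about $n^{-1/2}$, and inference can amplify these errors.

This paper resolves the difficulty for contexts that follow a graphical model of bounded degree. We prove three results.

1. A learner with $n$ incomplete samples matches a Bayes oracle whose sampling probabilities are smaller by a factor $1-O((n\zeta_{\min}^{3k})^{-1/2})$ (Theorem 3.1). This rate is optimal (Proposition 6.1).
2. The order $\sqrt{s_0T\log(dT)}$ sought in [1] holds against the Bayes oracle at most sampling levels, for every context distribution in the class (Theorem 5.1).
3. "Most" cannot be replaced by "all" (Theorem 6.2).

The proof does not bound the propagation of estimation errors. Instead, the learner spends a few of the current covariates to make its parameter estimates depend slightly on the current context. The dependence is chosen so that the fitted model is *exactly* the true conditional law of the context given those estimates.

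### 1.1 Related Work

**Bandits with incomplete contexts:** Kim et al. [2] obtain $\tilde O(d\sqrt T)$ regret against the Bayes oracle for Gaussian features. Yan, Zhang and Guo [3] impute with a model trained on complete auxiliary data, and their bound is polynomial in $d$ and contains that model's error. Dasarathy, Gattani and Jain [4] remove the ambient dimension when the contexts lie in an incoherent low-dimensional subspace, so that the missing entries can be recovered. Our contexts have full support, and we use no complete samples.

**Learning graphical models for prediction:** Structure can be learned from logarithmically many samples [5], also with erased entries [6]. Learning the distribution in total variation takes at least linearly many samples, even for trees [9]. The prediction guarantees that we know of in the high-dimensional regime assume correlation decay [7], or concern trees and small conditioning sets [8, 9]. We condition on a constant fraction of all variables, on any graph of bounded degree.

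**Techniques:** We use Brook's factorization [10] and gamma–beta thinning [11]. The cancellation in Lemma 3.2 is the size-biasing identity behind pseudo-marginal Monte Carlo [12]. Conditioning on a noisy estimate to remove a parameter appears, approximately, in [13]. Comparing noisy channels with erasures, and comparing channels one at a time, are ideas from information percolation [14]. Lemma 3.5 is in the spirit of enhancement arguments [15], and averaging over the sampling level follows [16]. The bandit layer is EXP4 with implicit exploration [17, 18]. The new step is to simulate, from incomplete data, an observation whose posterior is known although its likelihood is not.

## 2. Problem Setup

**Missing covariates:** A context $X\in[-1,1]^{K\times d}$, $K\ge2$, has $N=Kd$ entries, which we call *sites*. Write $\mathrm{Ber}(\xi)$ for the law of a random set that contains each site $v$ independently with probability $\xi_v$. We say that $Z=(S,X_S)$ is $X$ *masked at rates* $\zeta$ if $S\sim\mathrm{Ber}(\zeta)$ is independent of $X$.

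Let $G$ be a graph on the sites with degrees at most $\Delta\ge1$, and put $k=\Delta+1$. Let $\partial v$ be the set of neighbors of $v$, and let $\mathcal N_v=\partial v\cup\{v\}$.

**A1 (Markov random field):** *The law $P$ of $X$ has full support on $\mathcal A^N$, where $\mathcal A\subset[-1,1]$ has $q$ elements, and*
$$P(X_v=y\mid X_w=x_w\text{ for all }w\ne v)=p_v(y\mid x_{\partial v})\ge\alpha>0 .$$

**A2 (MCAR):** *The pairs $(X_t,Z_t)$ are i.i.d., with $X_t\sim P$ masked at rates $\zeta_v\ge\zeta_{\min}>0$.*

The learner knows $G,\mathcal A,\alpha$ and the lower bound $\zeta_{\min}$. It does not know $P$ or $\zeta$. Arms may be dependent, and A1 includes Ising and Potts models at any fixed temperature. Section 5 also treats unknown graphs and continuous covariates. Unless stated otherwise, $c,C>0$ depend only on $k$ and $\alpha$; note that $q\le1/\alpha$.

**Benchmark:** For a utility $f(x,a)\in[-1,1]$ with finitely many actions, the value of the Bayes oracle is
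$$V_f(\zeta)=\mathbb E\max_a\mathbb E[f(X,a)\mid Z].$$
It is a polynomial in $\zeta$, nondecreasing in each coordinate. We write $V$ when $f(x,i)=x_i\beta^*$, and define
$$\mathrm{Reg}(T)=TV(\zeta)-\mathbb E\sum_{t=1}^T\hat r_t .$$
No policy earns more than $V(\zeta)$ per round in expectation.

The complete-context benchmark of [1] is out of reach, as also noted in [2, 4]. Take $K=2$, $\beta^*=(1,0,\dots,0)^\top$, and independent covariates uniform on $[-1,1]$. When the first covariate is missing for both arms, every policy loses $1/3$ on average against that benchmark. This example satisfies the assumptions of [1], so the regret bound there cannot hold as stated.

## 3. Calibrated imputation with missing covariates

### 3.1 Trading samples for sampling probability

For a sufficiently large $C_0=C_0(k,\alpha)$, put
$$\delta_n=\frac{C_0}{\sqrt{n\,\zeta_{\min}^{3k}}},\qquad \pi_n=CN\exp(-cn\zeta_{\min}^k).$$

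**Theorem 3.1 (Calibrated imputation).** *Assume A1, A2 and $\delta_n\le1/2$. From $Z_1,\dots,Z_n$ and the masked version $Z$ of a new context $X$, the learner can construct a random probability measure $\Pi$ with the following property. On an extension of the probability space there are a random vector $H$ and a version $Z'$ of $X$ masked at rates $(1-\delta_n)\zeta$ such that*
$$\mathbb P\big(\Pi\ne\mathrm{Law}(X\mid Z',H)\big)\le\pi_n .\tag{1}$$
*Consequently, for every utility $f$, the action $\hat a$ that maximizes $\int f(x,a)\,\Pi(dx)$ satisfies*
$$\mathbb E f(X,\hat a)\ge V_f\big((1-\delta_n)\zeta\big)-2\pi_n .\tag{2}$$

The utility may depend on all $N$ sites, and $\Pi$ does not depend on the utility. The rest of this section proves the theorem.

### 3.2 A posterior that is free of the parameters

We use a representation
$$P(dx)\ \propto\ \prod_j\lambda_j^{\sigma_j(x)}\,\nu(dx).\tag{3}$$
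The indices $j$ are called *cells*. Each cell belongs to a site $v$, and each site has at most $q^k$ cells. The exponent $\sigma_j$ is a known function of $x_{\mathcal N_v}$ with $|\sigma_j|\le M$, where $M\ge1$. The measure $\nu$ is known. Only the numbers $\lambda_j>0$ are unknown.

Under A1 such a representation exists with $M=1$ and $\nu$ the counting measure. Order the sites and fix $o\in\mathcal A$. Let $u_v(x)$ be the configuration on $\partial v$ that equals $x$ at neighbors before $v$ and $o$ at neighbors after $v$. Changing the constant configuration $o$ into $x$ one site at a time gives
$$P(x)\propto\prod_v\frac{p_v(x_v\mid u_v(x))}{p_v(o\mid u_v(x))}.$$
This is (3) with $j=(v,u,y)$ and
$$\lambda_j=p_v(y\mid u),\qquad \sigma_j(x)=\mathbf 1\{u=u_v(x)\}\big(\mathbf 1\{y=x_v\}-\mathbf 1\{y=o\}\big).$$

Below, $\mathrm{Gam}(a,\lambda)$ is the gamma law with shape $a$ and rate $\lambda$, and $m\ge2M$ is an integer.

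**Lemma 3.2.** *Let $X\sim P$. Given $X$, let $H_j\sim\mathrm{Gam}(m-\sigma_j(X),\lambda_j)$ be independent. Then the law of $X$ given $H$ is*
$$P_H(dx)\ \propto\ \prod_j\frac{H_j^{-\sigma_j(x)}}{\Gamma(m-\sigma_j(x))}\,\nu(dx),\tag{4}$$
*which does not involve $\lambda$.*

*Proof.* The joint density of $(X,H)$ is proportional to
$$\prod_j\lambda_j^{\sigma_j(x)}\cdot\frac{\lambda_j^{m-\sigma_j(x)}h_j^{m-\sigma_j(x)-1}e^{-\lambda_jh_j}}{\Gamma(m-\sigma_j(x))}.$$
The powers of $\lambda_j$ that depend on $x$ cancel. ∎

It remains to generate $H$ without knowing $\lambda$ or $X$. Past samples will supply independent variables $Y_j\sim\mathrm{Gam}(2m,\lambda_j)$. The current context will supply
$$B_j\sim\mathrm{Beta}\big(m-\sigma_j(X),\,m+\sigma_j(X)\big),\tag{5}$$
independent of each other and of $Y$ given $X$. By the gamma–beta identity, $H_j=Y_jB_j$ then has the law in Lemma 3.2.

Split the past samples into $kq^k+1$ batches of size $n_0=\lfloor n/(kq^k+1)\rfloor$, and set $m=\lfloor n_0(\alpha\zeta_{\min})^k/4\rfloor$.

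**Lemma 3.3.** *There are independent $Y_j\sim\mathrm{Gam}(2m,\lambda_j)$ that the learner can compute from the first $kq^k$ batches and its own randomness, except on an event of probability at most $Nq^ke^{-m/2}$.*

*Proof.* Color $G$ properly with $k$ colors, and number the cells at each site. Give each pair (color, number) its own batch. The cells that share a batch then belong to distinct sites, which form an independent set $I$ of $G$. For the analysis, extend every batch to an infinite i.i.d. sequence.

For $j=(v,u,y)$, call a sample in its batch a *trial* if $\mathcal N_v$ is observed and $X_{\partial v}=u$. Call the trial a *success* if $X_v=y$. Give each trial an independent unit exponential duration, and let $Y_j$ be the total duration up to and including the $2m$-th success.

Condition on the masks and on the values outside $I$ throughout the batch. This determines which samples are trials. By A1, the values on $I$ are then independent with laws $p_v(\cdot\mid X_{\partial v})$. So the outcomes of the trials are independent, within and across cells, with success probabilities $\lambda_j$. A geometric sum of unit exponentials is exponential with rate $\lambda_j$, which gives the joint law of the $Y_j$.

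Each sample is a success for $j$ with probability at least $(\alpha\zeta_{\min})^k$. By the Chernoff bound, the first $n_0$ samples contain fewer than $2m$ successes with probability at most $e^{-m/2}$. A union bound over cells finishes the proof. ∎

### 3.3 Simulation from the incomplete context

Let $Q_v(\cdot\mid x_{\mathcal N_v})$ be the joint law (5) of the variables $B_j$ at site $v$. It depends so weakly on $x$ that a sampler rarely needs to look at $x$.

**Lemma 3.4.** *Suppose $\eta:=3q^kM/\sqrt m<1$. There are known probability laws $Q_v^0$ and $Q_v^1(\cdot\mid x_{\mathcal N_v})$ such that*
$$Q_v(\cdot\mid x_{\mathcal N_v})=(1-\eta)\,Q_v^0+\eta\,Q_v^1(\cdot\mid x_{\mathcal N_v}).$$

*Proof.* The densities $g_\sigma$ of $\mathrm{Beta}(m-\sigma,m+\sigma)$ form an exponential family with natural parameter $\sigma$. Since $\log g_\sigma$ is concave in $\sigma$, we have $g_\sigma\ge g_*:=\min(g_{-M},g_M)$ for $|\sigma|\le M$.

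The second derivative of the log-partition function is $\psi'(m-\sigma)+\psi'(m+\sigma)$, where $\psi'$ is the trigamma function. It is at most $8/m$, because $\psi'(z)\le2/z$ for $z\ge1$. Thus $\mathrm{KL}(g_M\|g_{-M})\le16M^2/m$, and Pinsker's inequality gives $\int g_*\ge1-3M/\sqrt m$.

The product of $g_*$ over the cells at $v$ lies below every $Q_v(\cdot\mid x_{\mathcal N_v})$ and has mass at least $1-\eta$. Normalize it to obtain $Q_v^0$, and define $Q^1_v$ by the displayed identity. ∎

The sampler therefore needs $X_{\mathcal N_v}$ only for $v$ in a set $R\sim\mathrm{Ber}(\eta)$. The next lemma extracts $R$ from the observed set and leaves almost all of that set for independent use.

**Lemma 3.5.** *Let $\xi_v\in[\zeta_{\min}/2,1]$, $\delta\le1/2$ and $\eta\le\delta(\zeta_{\min}/4k)^k$. There is a coupling of $S\sim\mathrm{Ber}(\xi)$, $S'\sim\mathrm{Ber}((1-\delta)\xi)$ and $R\sim\mathrm{Ber}(\eta)$ in which $S'$ and $R$ are independent and*
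$$S'\cup\bigcup_{v\in R}\mathcal N_v\subseteq S .$$

*Proof.* Put $\rho=\zeta_{\min}/(2k)$. Each site $w$ lies in at most $k$ neighborhoods, and $k\rho\le\xi_w$. So we can write $S=S^0\cup\bigcup_vS^v$ with independent parts, where $S^v\sim\mathrm{Ber}(\rho)$ on $\mathcal N_v$ and $S^0$ has a suitable product law.

Fix $v$ and a nontrivial increasing family $\mathcal U$ of subsets of $\mathcal N_v$. Let $\mu_p(\mathcal U)$ be its probability under $\mathrm{Ber}(p)$. By Russo's formula, the derivative of $\mu_p(\mathcal U)$ in $p$ is the expected number of pivotal sites. Some site is pivotal in some configuration of the others, so the derivative is at least $p^{k-1}$ for $p\le1/2$. Hence
$$\mu_\rho(\mathcal U)-\mu_{(1-\delta)\rho}(\mathcal U)\ge\delta\rho(\rho/2)^{k-1}\ge\eta .$$

Take $\tilde S^v\sim\mathrm{Ber}((1-\delta)\rho)$ on $\mathcal N_v$ and an independent indicator $R_v$ with mean $\eta$. Consider the set that equals $\mathcal N_v$ if $R_v=1$ and $\tilde S^v$ otherwise. It belongs to each increasing family with probability no greater than $S^v$ does. By Strassen's theorem [19], it can be coupled to be a subset of $S^v$.

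Use these couplings independently over $v$, and let $R=\{v:R_v=1\}$. The set $S^0\cup\bigcup_v\tilde S^v$ is independent of $R$ and has a product law. It contains $w$ with probability at least $\xi_w-k\delta\rho\ge(1-\delta)\xi_w$. Thin it independently to obtain $S'$. ∎

**Proof of Theorem 3.1.** For $C_0$ large, $\delta_n\le1/2$ implies $m\ge\max(2,cn\zeta_{\min}^k)$, and hence $\eta\le\delta_n(\zeta_{\min}/4k)^k$. The learner proceeds as follows.

1. Compute $Y$ by Lemma 3.3.
2. Let $\hat\zeta_v$ be the frequency of $v$ among $n_0+1$ masks: those of the last batch and the current mask $S$.
3. Draw $(S',R)$ from its conditional law given $S$ in Lemma 3.5, with $\xi=\hat\zeta$ and $\delta=\delta_n$.
4. Independently for each $v$, draw the variables $B_j$ at $v$ from $Q_v^1(\cdot\mid X_{\mathcal N_v})$ if $v\in R$, and from $Q_v^0$ otherwise.
5. Put $H_j=Y_jB_j$, and output $\Pi=P_H(\,\cdot\mid x_{S'}=X_{S'})$.

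Steps 4 and 5 use only observed entries. The procedure *fails* if Step 1 runs out of samples or some $\hat\zeta_v<\zeta_{\min}/2$, and it then outputs an arbitrary law. By Lemma 3.3 and the Chernoff bound, failure has probability at most $\pi_n$.

Define an ideal run that agrees with the real one unless it fails. The ideal run uses the extended batches in Step 1. If some $\hat\zeta_v$ is too small, it draws $S'\sim\mathrm{Ber}((1-\delta_n)\hat\zeta)$ and $R\sim\mathrm{Ber}(\eta)$ independently and reads the entries of $X$ that it needs.

By exchangeability at each site, the law of $S$ given $\hat\zeta$ is exactly $\mathrm{Ber}(\hat\zeta)$. So in the ideal run, given $\hat\zeta$, the sets $S'$ and $R$ are independent with laws $\mathrm{Ber}((1-\delta_n)\hat\zeta)$ and $\mathrm{Ber}(\eta)$. The $\hat\zeta_v$ are independent with means $\zeta_v$. Averaging over them shows that $S'\sim\mathrm{Ber}((1-\delta_n)\zeta)$ and that $X,Y,S',R$ are mutually independent.

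Now average over $R$. By Lemma 3.4, given $(X,Y,S')$ the $B_j$ are independent with laws (5). Thus $(X,H)$ is distributed as in Lemma 3.2 and is independent of $S'$. The ideal output is therefore $\mathrm{Law}(X\mid Z',H)$ with $Z'=(S',X_{S'})$, which proves (1).

The action chosen in the ideal run has value
$$\mathbb E\max_a\mathbb E[f(X,a)\mid Z',H]\ \ge\ \mathbb E\max_a\mathbb E[f(X,a)\mid Z']=V_f\big((1-\delta_n)\zeta\big).$$
Failure costs at most $2\pi_n$, which proves (2). ∎

## 4. Algorithm

Guarantee (2) averages over the past samples and need not hold conditionally on them. We therefore learn $\beta^*$ by a method that competes with a fixed policy without requiring a well-specified regression model.

Let $\mathcal B$ be the set of $s_0$-sparse vectors $b$ with $\|b\|_1\le1$ and entries in $(s_0T)^{-1}\mathbb Z$. Then $\log|\mathcal B|\le Cs_0\log(2dT)$.

> **Algorithm 1: Calibrated imputation bandit**
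>
> Give every $b\in\mathcal B$ weight 1, and set $\gamma=\sqrt{\log|\mathcal B|/(KT)}$. For $t=1,\dots,T$:
>
> 1. Observe $Z_t$. If $t\ge2$ and $\delta_{t-1}\le1/2$, construct $\Pi$ from $Z_1,\dots,Z_{t-1}$ and $Z_t$, and let $\hat X_t$ be its mean. Otherwise put $\hat X_t=0$.
> 2. Each $b$ recommends $a_t(b)=\arg\max_i\hat X_{t,i}b$. Let $p_{t,i}$ be the fraction of the total weight that recommends $i$.
> 3. Pull $a_t\sim p_t$ and observe $\hat r_t$.
> 4. Multiply the weight of each $b$ with $a_t(b)=a_t$ by $\exp\big(-\gamma(1-\hat r_t)/(p_{t,a_t}+\gamma)\big)$.

Our guarantees are statistical. Step 1 requires inference in a graphical model, as the Bayes oracle does, and $\mathcal B$ has $(dT)^{O(s_0)}$ elements.

## 5. Regret analysis under missing data

**A3 (Rewards):** *$\|\beta^*\|_0\le s_0$ and $\|\beta^*\|_1\le1$. Given all contexts and everything up to and including the choice of $a_t$, the noise $\varepsilon_t$ is centered and 1-sub-Gaussian.*

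The sensitivity of the oracle to further missingness is
$$\Lambda(\zeta)=\sup_{0<h\le1/2}\frac{V(\zeta)-V((1-h)\zeta)}{h}.$$

**Theorem 5.1 (Regret with missing covariates).** *Under A1–A3, Algorithm 1 satisfies the following.*

*(a) For every $h\in(0,1/2]$,*
$$TV\big((1-h)\zeta\big)-\mathbb E\sum_{t=1}^T\hat r_t\le C\sqrt{Ks_0T\log(2dT)}+C\zeta_{\min}^{-3k}\big(h^{-2}+\log N\big).$$

*(b) Against the Bayes oracle itself,*
$$\mathrm{Reg}(T)\le C\sqrt{Ks_0T\log(2dT)}+C\Lambda(\zeta)\,\zeta_{\min}^{-3k/2}\sqrt T+C\zeta_{\min}^{-3k}\log N .$$

*(c) For every $P,\beta^*,\zeta$ and $\omega>0$, we have $\Lambda(\rho\zeta)\le2/\omega$ for all levels $\rho\in(0,1]$ outside a set of Lebesgue measure at most $\omega$.*

*(d) If $\chi:=(1-\zeta_{\min})(\Delta-1)<1$, then $\Lambda(\zeta)\le2Kk/(1-\chi)$.*

By (a), against an oracle that loses a further one percent of the covariates, missingness adds only a term independent of $T$. By (b) and (c), the usual sparse rate holds against the Bayes oracle at most sampling levels. The exceptional set depends on the instance but not on $T$. Part (d) removes the exceptions for light missingness, and for chain graphs at every level.

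*Proof.* We first bound the regret against a fixed $b\in\mathcal B$. Put $\ell_t=1-\hat r_t$ and $\bar\ell_{t,i}=1-X_{t,i}\beta^*\in[0,2]$. Let $W_t$ be the total weight before round $t$, and let $z=\gamma/(p_{t,a_t}+\gamma)\le1$. Then
$$\log\frac{W_{t+1}}{W_t}\le p_{t,a_t}\big(e^{-z\ell_t}-1\big)\le p_{t,a_t}\big(-z\ell_t+z^2e^{|\ell_t|}\big).$$
Average over $a_t$ and $\varepsilon_t$, and use $p^2/(p+\gamma)\ge p-\gamma$. The result is at most $-\gamma\sum_ip_{t,i}\bar\ell_{t,i}+CK\gamma^2$. The logarithm of the final weight of $b$ has expectation at least $-\gamma\,\mathbb E\sum_t\bar\ell_{t,a_t(b)}$. That weight is at most $W_{T+1}$, and $W_1=|\mathcal B|$, so
$$\mathbb E\sum_t\hat r_t\ge\sum_t\mathbb E\,X_{t,a_t(b)}\beta^*-C\sqrt{KT\log|\mathcal B|}.\tag{6}$$

Round $\beta^*$ toward zero to get $b\in\mathcal B$ with $\|b-\beta^*\|_1\le1/T$. When $\delta_{t-1}\le1/2$, applying (2) to $f(x,i)=x_ib$ gives
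$$\mathbb E\,X_{t,a_t(b)}\beta^*\ge V\big((1-\delta_{t-1})\zeta\big)-2\min(1,\pi_{t-1})-2/T .\tag{7}$$
We have $\sum_n\min(1,\pi_n)\le C\zeta_{\min}^{-k}\log N$. At most $C\zeta_{\min}^{-3k}h^{-2}$ rounds precede the first round with $\delta_{t-1}\le h$, and each costs at most 2. Together with (6) and (7), this proves (a). For (b), discard the rounds before $\delta_{t-1}\le1/2$, and sum $V(\zeta)-V((1-\delta_n)\zeta)\le\Lambda(\zeta)\delta_n$ over the remaining ones.

For (c), the function $g(\rho)=V(\rho\zeta)$ is continuous and nondecreasing, with values in $[-1,1]$. If $\Lambda(\rho\zeta)>L$, then $g(\rho)-g(\rho')>L(\rho-\rho')$ for some $\rho'<\rho$. By Riesz's rising sun lemma, the set of such $\rho$ has measure at most $(g(1)-g(0))/L$. Take $L=2/\omega$.

For (d), obtain $S'$ from $S$ by deleting each site independently with probability $h$. Let $\mathcal C_v$ be the set of sites in $S$ that can be reached from $v$ by a path whose earlier sites all lie outside $S$. In particular, $\mathcal C_v=\{v\}$ if $v\in S$. Counting self-avoiding paths gives
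$$\mathbb E|\mathcal C_v|\le1+\sum_{l\ge1}\Delta(\Delta-1)^{l-1}(1-\zeta_{\min})^l\le\frac k{1-\chi}.$$
If $\mathcal C_v\subseteq S'$, the Markov property shows that $X_v$ has the same posterior mean under the two masks. This inclusion fails with probability at most $h\,\mathbb E|\mathcal C_v|$. Since $\|\beta^*\|_1\le1$, the posterior mean reward of each arm changes by at most $2hk/(1-\chi)$ in $L^1$. Sum over the arms. ∎

**Unknown graph.** Knowledge of $G$ can be replaced by the usual condition for structure learning. The argument follows [5].

**A4 (Nondegeneracy):** *For some known $\kappa\in(0,1]$ and every $v$ and $w\in\partial v$, some $p_v(y\mid u)$ changes by at least $\kappa$ when only $u_w$ is changed.*

**Proposition 5.2.** *Under A1–A4, a learner that knows $\Delta$ but not $G$ attains the bounds of Theorem 5.1 with the additional term $C\kappa^{-2}\zeta_{\min}^{-(2\Delta+1)}\log(NT)$.*

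*Proof.* Let $P,P'$ satisfy A1 and A4 with different graphs, say with $w\in\partial v\setminus\partial'v$. The law of $X_v$ given $X_{\partial v\cup\partial'v}$ varies with $x_w$ by at least $\kappa$ under $P$, and not at all under $P'$. So one of these conditional probabilities differs between the two laws by at least $\kappa/2$. The conditioning event has probability at least $\alpha^{2\Delta}$. Hence the probability of some configuration on at most $2\Delta+1$ sites differs by at least $\kappa\alpha^{2\Delta}/4$.

After the stated number of rounds, complete-case frequencies estimate all such probabilities within $\kappa\alpha^{2\Delta}/10$, with probability at least $1-1/T$. Any law satisfying A1 and A4 that fits the frequencies to this accuracy then has graph $G$. Run Algorithm 1 with that graph on the remaining rounds. ∎

**Continuous covariates.** Only (3) and Lemma 3.3 used the finite alphabet. The following class includes Gaussian graphical models truncated to a cube.

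**A1′:** *$P$ has a density on $[-1,1]^N$ proportional to $\exp(\sum_j\theta_j\phi_j(x))$, with $|\theta_j|\le1/\alpha$. The $\phi_j$ are the nonconstant monomials supported on cliques of $G$ with degree less than $q$ in each variable.*

**Proposition 5.3.** *Under A1′ and A2, Theorem 3.1 holds with $\delta_n=C_0\log^{3/2}(Nn)\,(n\zeta_{\min}^{3k})^{-1/2}$ and $\pi_n=Cn^{-2}$, where the constants also depend on $q$. Consequently, under A3, Theorem 5.1 holds with the terms containing $\zeta_{\min}$ in (a) and (b) multiplied by $\log^3(NT)$.*

*Proof.* Treat each monomial as a cell of one of its sites, and assign batches as in Lemma 3.3. Fix a cell $j$ at $v$. Let $\theta^v$ list the coefficients of all monomials containing $x_v$, and let $g$ list their derivatives in $x_v$. Put
$$A=(1-x_v^2)\,gg^\top,\qquad z=-\frac{\partial}{\partial x_v}\big[(1-x_v^2)g\big].$$
Integration by parts, as in score matching [20], gives $\mathbb E[z\mid X_{\partial v}]=\bar A\theta^v$, where $\bar A=\mathbb E[A\mid X_{\partial v}]$. The entries of $g$ are linearly independent and the density of $X_{\mathcal N_v}$ is bounded below, so $\mathbb E\bar A\succeq cI$. Choose a constant $c_1>0$ with $c_1A\preceq I$ for all $x$.

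Using $J$ samples in which $\mathcal N_v$ is observed, iterate
$$\vartheta_i=\vartheta_{i-1}+c_1(z_i-A_i\vartheta_{i-1}),\qquad\vartheta_0=0.$$
Then $\|\vartheta_J\|_2$ and $\|\theta^v\|_2$ are both at most $M:=CJ$. Under the conditioning used in Lemma 3.3, the bias of $\vartheta_J$ is $-(I-c_1\bar A_J)\cdots(I-c_1\bar A_1)\theta^v$. The $\bar A_i$ are i.i.d. and $\mathbb E(I-c_1\bar A)^2\preceq(1-c)I$. So the expected norm of the bias is at most $(Nn)^{-3}$ for $J=\lceil C\log(Nn)\rceil$.

Toss a coin with heads probability $(1+\vartheta_{J,j}/M)/2$, and repeat on fresh samples. Under the same conditioning, all coins in a batch are independent. We can therefore couple them to independent coins with heads probability exactly $(1+\theta_j/M)/2$. The first $n$ coins of all cells agree with these exact coins except with probability $Cn^{-2}$. The ideal run uses the exact coins.

A trial now consists of a Poisson(2) number of coins, and it succeeds if all are heads. Its success probability is $\lambda_j=e^{\theta_j/M-1}\ge e^{-2}$. Thus (3) holds with $\sigma_j=M\phi_j$ and $\nu(dx)=e^{M\sum_j\phi_j(x)}dx$. Construct $Y_j$ from these trials as before.

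By Chernoff bounds, a batch provides $2m$ successes with $m=\lfloor cn\zeta_{\min}^k/J\rfloor$, except with probability $Ce^{-cm}$ per cell. Lemmas 3.4 and 3.5 require $\delta_n\ge C\zeta_{\min}^{-k}M/\sqrt m$, which the stated $\delta_n$ satisfies. For $C_0$ large, $\delta_n\le1/2$ also gives $m\ge2M$ and $Ne^{-cm}\le n^{-2}$. The remaining arguments are unchanged. ∎

## 6. Lower bounds

### 6.1 The rate in Theorem 3.1 is sharp

**Proposition 6.1.** *Let all sampling probabilities equal $\zeta\le1/2$, and let $n\zeta^k\ge1$. There are a utility $f$ and two laws satisfying A1 on a clique of $k$ sites, with $\alpha=3/8$, such that every learner with $n$ masked samples satisfies*
$$\mathbb Ef(X,\hat a)\le V_f\big((1-\delta)\zeta\big)-\frac1{16\sqrt{n\zeta^k}},\qquad \delta=\min\Big\{1,\frac1{16k\sqrt{n\zeta^{3k}}}\Big\},$$
*under one of the two laws.*

*Proof.* Put $p=\zeta^k\le1/4$ and $\epsilon=1/(4\sqrt{np})$. On $\{\pm1\}^k$, let $P_\pm(x)=2^{-k}(1\pm\epsilon\prod_vx_v)$, and let $f(x,a)=a\prod_vx_v$ for $a=\pm1$.

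Under both laws, the observed entries of an incomplete sample are uniform and independent of the parity. The KL divergence between the two laws of the training data is thus at most $3np\epsilon^2$, and their total variation distance is less than $1/3$. Averaged over the two laws, the learner earns at most $p+(1-p)\epsilon/3$.

The oracle sees all sites with probability $p'=(1-\delta)^kp$, and earns $p'+(1-p')\epsilon\ge p-k\delta p+(1-p)\epsilon$. The difference is at least $\epsilon/2-k\delta p\ge\epsilon/4$. ∎

For large $n\zeta^k$ this gap exceeds $2\pi_n$. So $\delta_n$ in Theorem 3.1 cannot be reduced by more than a constant factor.

### 6.2 Exceptional sampling levels occur

**Theorem 6.2.** *For every $\zeta\in(0,1)$ there are $\Delta,\alpha,C$, depending only on $\zeta$, with the following property. For every $T$ there is a finite family of instances satisfying A1–A3 on a common graph, with two i.i.d. arms, $d\le(2T)^C$, $\beta^*=(1,0,\dots,0)^\top$ and all sampling probabilities equal to $\zeta$, such that every policy has*
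$$\mathrm{Reg}(T)\ge(1-\zeta)^2\,T/12$$
*on one of them. This holds even if the policy knows $\beta^*$ and $\zeta$ and sees all past contexts in full.*

The instance is a tree in which the oracle has an advantage of order $1/T$ at the leaves, and every level doubles this advantage.

*Proof.* **Step 1: observations of a sign.** Let $O$ be a noisy observation of a uniform sign $\xi$, and suppose $W=\mathbb E[\xi\mid O]$ has a symmetric law. Define the *profile* of $O$ by
$$F(\mu)=\mathbb E\frac{W^2}{1-\mu^2W^2},\qquad|\mu|<1 .$$
The likelihood of $O$ given $\xi$, relative to its marginal law, is $1+\xi W$.

Now give $\xi$ prior mean $\mu$, and let $Y$ be bounded and conditionally independent of $O$ given $\xi$. Bayes' rule gives $\mathbb E[Y\mid O]=\mathbb EY+\mathrm{Cov}(Y,\xi)\,W/(1+\mu W)$. By symmetry of $W$,
$$\mathrm{Var}\,\mathbb E[Y\mid O]=\mathrm{Cov}(Y,\xi)^2F(\mu).\tag{8}$$
Take $Y=\xi$, use $(1-\mu^2)F(\mu)\le F(0)$, and iterate. For conditionally independent observations $O_i$ with profiles $F^{(i)}$, this gives
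$$\mathbb E\,\mathrm{Var}(\xi\mid O_1,\dots,O_D)\ge(1-\mu^2)\Big(1-\sum_iF^{(i)}(0)\Big).\tag{9}$$

Conversely, suppose $\mu=0$ and $F^{(i)}(0)=y$ for all $i$. Then $\mathbb E[W_i\mid\xi]=y\xi$. So $\sum_iW_i$ has covariance $Dy$ with $\xi$ and second moment at most $Dy+D^2y^2$. Linear regression on this sum shows that
$$\mathrm{Var}\,\mathbb E[\xi\mid O_1,\dots,O_D]\ge\frac{Dy}{1+Dy}.\tag{10}$$

**Step 2: the instances.** Put $a_0=1/144$ and $\epsilon=1/(2\sqrt T)$. Fix an odd $r\ge8/(a_0(1-\zeta))$, and let $D=\lceil\zeta^{-r}\rceil$. The covariates of an arm are signs on a tree of height $L$. The root is uniform and is the first covariate.

A node at height $l\ge1$ with value $\xi$ has $D$ conditionally independent groups of $r$ children. Each group has law
$$2^{-r}\big(1+\tau_l\,\xi\,x_1\cdots x_r\big).$$
Each leaf $v$ has an additional pendant site $v'$ with conditional law $(1+\epsilon\theta_vx_vx_{v'})/2$. The signs $\theta_v$ index the family, and we give them the uniform prior. We choose $L$ and $\tau_l\le1/2$ below. Then A1 holds with $\Delta=(D+1)r$ and $\alpha=1/(1+3^{D+1})$. The law is invariant under a global sign flip, so the observations below satisfy the symmetry condition of Step 1.

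The oracle knows each $\theta_v$. Other contexts carry information about $\theta_v$ only through the products $x_vx_{v'}$. So when evaluating one arm, the learner has no more information than the masked context of that arm and, for each leaf, $2T$ independent signs with mean $\epsilon\theta_v$. We give it exactly this information.

Let $F_l$ be the profile of everything the learner observes below a node at height $l$, including the side information at the leaves. For $l=0$ this means the pendant site and the leaf's side information. Let $F'_l$ be the corresponding profile for the oracle, and put
$$\kappa_l=\inf_\mu\big(F'_l(\mu)-F_l(\mu)\big).$$
By (9), the learner's posterior mean $\hat\theta_v$ satisfies $\mathbb E\hat\theta_v^2\le2T\epsilon^2=1/2$. Hence
$$F_0'(\mu)=\frac{\zeta\epsilon^2}{1-\mu^2\epsilon^2},\qquad F_0(\mu)=\zeta\,\mathbb E\frac{\epsilon^2\hat\theta_v^2}{1-\mu^2\epsilon^2\hat\theta_v^2}\le\frac{F_0'(\mu)}2,$$
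and $\kappa_0\ge\zeta/(8T)$.

Adding a node's own masked value changes the profile $F_l(\mu)$ to $\zeta/(1-\mu^2)+(1-\zeta)F_l(\mu)$. Write $e_l\in[\zeta,1]$ for its value at $\mu=0$, and define $e'_l$ likewise. A group, with everything below it, is an observation of its parent with $W=\tau_{l+1}W_1\cdots W_r$, where the $W_i$ are independent. Its profile at 0 is $\tau_{l+1}^2e_l^r$ for the learner and $\tau_{l+1}^2(e'_l)^r$ for the oracle.

Choose $\tau_{l+1}>0$ recursively by
$$D\tau_{l+1}^2e_l^r=a_0 .$$
Since $De_l^r\ge1$, we have $\tau_{l+1}\le1/12$. Stop at the first $l$ with $D\tau_{l+1}^2(e_l')^r\ge1/2$, and put $L=l+1$. By (9) and (10),
$$F_L(0)\le1/144,\qquad F_L'(0)\ge1/3.\tag{11}$$

**Step 3: the advantage doubles until the construction stops.** Suppose $\kappa_l>0$ and $D\tau_{l+1}^2(e_l')^r<1/2$. Give a node $\xi$ at height $l+1$ prior mean $\mu$. Replace the learner's observations by the oracle's for its $Dr$ children, one child at a time.

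When child $w$ is switched, let $\mathcal O$ be the current observations of all the other children. Apply (8) conditionally on $\mathcal O$. The switch increases the explained variance of $\xi$ by at least
$$(1-\zeta)\,\kappa_l\;\mathbb E\big[\mathrm{Cov}(\xi,X_w\mid\mathcal O)^2\big].$$
The other $r-1$ members $w'$ of the group of $w$ are independent uniform signs, independent of $\xi$ and of the other groups. Therefore
$$\mathrm{Cov}(\xi,X_w\mid\mathcal O)=\tau_{l+1}\Big(\prod_{w'}W_{w'}\Big)\,\mathrm{Var}(\xi\mid\text{observations of the other groups}).$$
Each $\mathbb EW_{w'}^2$ is at least $e_l$. Each of the other groups has profile at most $\tau_{l+1}^2(e_l')^r$ at 0, so by (9) the last factor has mean at least $(1-\mu^2)/2$. Sum over the children, using Jensen's inequality and (8):
$$(1-\mu^2)^2\big(F_{l+1}'(\mu)-F_{l+1}(\mu)\big)\ge Dr(1-\zeta)\kappa_l\,\tau_{l+1}^2e_l^{r-1}\,\frac{(1-\mu^2)^2}4 .$$
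It follows that $\kappa_{l+1}\ge r(1-\zeta)a_0\kappa_l/4\ge2\kappa_l$. Since $\kappa_l\le F'_l(0)\le1$, the construction stops with $L\le1+\log_2(8T/\zeta)$. Thus $d\le3(Dr)^L\le(2T)^C$.

**Step 4: regret.** Condition on the event that both roots are missing in a given round, which has probability $(1-\zeta)^2$. A decision maker whose posterior means for the two roots are $\mu_1,\mu_2$ earns at best $\mathbb E\max(\mu_1,\mu_2)=\frac12\mathbb E|\mu_1-\mu_2|$.

For the learner, $\mathbb E\mu_i^2\le F_L(0)$, so by (11) it earns at most $1/12$. For the oracle, $\mu_1$ and $\mu_2$ are independent and centered given $\theta$, so it earns at least $\frac12\mathbb E|\mu_1|\ge\frac12F_L'(0)\ge1/6$. On the complementary event the oracle does no worse than the learner. The regret averaged over $\theta$ is therefore at least $(1-\zeta)^2T/12$. ∎

## 7. Conclusion

For contexts from a graphical model of bounded degree, not knowing the distribution costs no more than losing a fraction of order $(n\zeta_{\min}^{3k})^{-1/2}$ of the observed covariates, and this order is optimal. Sparse linear bandits with missing covariates therefore have regret logarithmic in the dimension at most sampling levels, without any correlation decay. At exceptional levels, inference amplifies parameter uncertainty so strongly that no policy achieves this.

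Several questions remain open. We have not shown that the factor $\sqrt K$ or the powers of $\zeta_{\min}$ in Theorem 5.1 are optimal for linear rewards, since Proposition 6.1 uses a nonlinear utility. We also do not know whether A4 can be dropped when the graph is unknown, or whether Theorem 3.1 extends to latent variables and to covariates missing not at random.
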